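\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Hc}{\mathcal{H}^c_{\mathcal{S}}}
\newcommand{\vertx}[1]{\mathrm{vert}(#1)}

\title{A short proof of the rank bound for conflict hypergraphs\\
of polyhedral partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Dobrovoczki and Kis: the conflict
hypergraph of a polyhedral partition in $\R^d$ has no hyperedge with more than
$d+1$ vertices. The original proof intersects at least $d+2$ cells and invokes
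the theorems of Helly and Carath\'eodory. Ours uses two cells and one affine
dependence, and needs neither theorem. It shows directly that every hyperedge is
affinely independent.
\end{abstract}

\section{Introduction}\label{sec:intro}

This note concerns the sets of vertices that a mixed-integer linear program
(MILP) must forbid when it models a piecewise-linear (PWL) function on a bounded
domain $\Omega\subset\R^d$, $d\geq 1$. See \citet{vielma2010} for an overview of
such models.

Suppose that the function is affine on each cell of a polyhedral partition
$\PP=\{P_1,\ldots,P_m\}$ of $\Omega$. Write $S_i=\vertx{P_i}$,
$\mathcal{S}=\{S_1,\ldots,S_m\}$ and $V=\bigcup_i S_i$. A point of $\Omega$ is
encoded as a convex combination $\sum_{v\in V}\lambda_v v$, subject to the
disjunctive constraint
\begin{equation}\label{eq:disj}
  \{v\in V : \lambda_v>0\}\subseteq S_i\quad\text{for some } i.
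\end{equation}
The minimal supports violating \eqref{eq:disj} form the conflict hypergraph
$\Hc$, and their size determines which formulations are available. By
\citet[Theorem~1]{huchette2019}, constraint \eqref{eq:disj} admits a $k$-way
independent branching scheme exactly when the rank of $\Hc$ is at most $k$.

\citet[Theorem~4]{dk} proved that this rank never exceeds $d+1$. This is the
main structural theorem behind their MILP formulation, since it allows $\Hc$ to
be computed from the subsets of $V$ with at most $d+1$ elements.

Our contribution is a simpler proof of their theorem.
\begin{enumerate}[label=\roman*)]
\item We prove the bound $d+1$ in every dimension and for every polyhedral
  partition, simplicial or not (Section~\ref{sec:proof}). The proof uses only
  the definition of a face and the fact that $d+2$ points of $\R^d$ are affinely
  dependent.
\item The argument yields the slightly stronger statement that each hyperedge is
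  affinely independent. In Section~\ref{sec:compare} we compare it with the
  original proof and recall why the bound is tight.
\end{enumerate}
The same paper contains a separate convergence theorem for PWL function fitting.
We record a brief proof of it in Appendix~\ref{app:fit}, which is independent of
the rest of this note.

We end the introduction by fixing the terminology, which agrees with that of
\citet{dk}. A \emph{face} of a polytope $P$ is a set $\{x\in P : h(x)=0\}$, where
$h$ is an affine function that is non-negative on $P$. In particular,
$\emptyset$ and $P$ are faces. The \emph{vertices} of $P$ are its extreme
points, and $\vertx{P}$ denotes their set. A \emph{polyhedral partition} of
$\Omega$ is a finite family of $d$-dimensional polytopes, called \emph{cells},
whose union is $\Omega$ and any two of which intersect in a face of both. A
subset of $V$ is \emph{feasible} if some $S_i$ contains it, and
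\emph{infeasible} if none does. The hyperedges of the \emph{conflict hypergraph}
$\Hc$ are the inclusion-minimal infeasible subsets of $V$, and its \emph{rank}
is the largest cardinality of a hyperedge.

\section{Review of related literature}\label{sec:lit}

\subsection{Conflict hypergraphs}

Independent branching schemes are due to \citet{vielma2011}.
\citet{huchette2019} extended them to $k$ alternatives, related them to the
conflict hypergraph, and obtained the rank bound $3$ in the plane (their
Theorem~2). The bound $d+1$ for arbitrary $d$ is due to \citet{dk}, and theirs
is the only earlier proof of it that we know.

\subsection{Radon partitions}

Splitting an affine dependence by the signs of its coefficients is the idea of
\citet{radon1921}. Combining it with the defining property of a face is also
classical. This is the usual way to show that a $k$-neighborly $d$-polytope with
$k>d/2$ is a simplex; see \citet[Section~7.1]{grunbaum1967}. For triangulations,
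the same idea determines which simplices spanned by a minimal affinely dependent
set can occur together; see \citet[Section~1.2]{santos2006}. We claim no novelty
for this technique, only for its use as a direct proof of the rank bound.

\subsection{Primitive collections of fans}

In toric geometry, the minimal sets of rays that lie in no cone of a fan are
called primitive collections \citep{batyrev1991,cox2009}. For fans in $\R^n$
with convex support, \citet[Proposition~3.6]{cox2009} show by induction that the
proper subsets of a primitive collection are linearly independent, so that it
has at most $n+1$ elements. For the cones over a partition of a convex domain in
$\R^d$ we have $n=d+1$, and this gives the weaker bound $d+2$. The proof of their
Lemma~1.8 is close in spirit to ours: it uses a linear relation with
non-negative coefficients on both sides to force a primitive collection into a
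single cone.

\section{The rank of the conflict hypergraph}\label{sec:rank}

\subsection{Affine independence of minimal infeasible sets}\label{sec:proof}

We first recall two standard properties of faces, with their verification.

\begin{observation}\label{obs:face}
Let $F$ be a face of a polytope $P$.
\begin{enumerate}[label=\roman*), ref=\roman*)]
\item\label{obs:a} If a convex combination of points of $P$ with positive
  weights lies in $F$, then each of these points lies in $F$.
\item\label{obs:b} $\vertx{F}=\vertx{P}\cap F$.
\end{enumerate}
\end{observation}

\begin{proof}
Let $h$ define $F$. A positively weighted average of non-negative values of $h$
vanishes only if all of these values do, which gives \ref{obs:a}. In particular,
a segment of $P$ with its midpoint in $F$ lies in $F$. Hence a point of $F$ is
extreme in $F$ exactly when it is extreme in $P$.
\end{proof}

\begin{theorem}\label{thm:main}
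Every minimal infeasible set of a polyhedral partition in $\R^d$ is affinely
independent. In particular, $\Hc$ has rank at most $d+1$.
\end{theorem}

\begin{proof}
Suppose that a minimal infeasible set $C$ is affinely dependent, that is,
$\sum_{v\in C}\alpha_v v=0$ and $\sum_{v\in C}\alpha_v=0$ for some non-zero
$\alpha\in\R^C$. Then $\alpha$ has entries of both signs, so
$A=\{v\in C:\alpha_v>0\}$ and $B=C\setminus A$ are proper subsets of $C$. By
minimality, $A\subseteq S_i$ and $B\subseteq S_j$ for some $i$ and $j$.

Scale $\alpha$ so that $\sum_{v\in A}\alpha_v=1$. The two sides of
\[
  \sum_{v\in A}\alpha_v v=\sum_{v\in B}(-\alpha_v)\,v
\]
are then convex combinations, so this point lies in the common face
$F=P_i\cap P_j$. The weights on the left are positive, hence $A\subseteq F$ by
Observation~\ref{obs:face}\,\ref{obs:a}. Applying
Observation~\ref{obs:face}\,\ref{obs:b} to $P_i$ and to $P_j$, we get
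\[
  A\subseteq S_i\cap F=\vertx{F}=S_j\cap F .
\]
Thus $C=A\cup B\subseteq S_j$, although $C$ is infeasible.
\end{proof}

\subsection{Comparison with the original proof, and tightness}\label{sec:compare}

Given a minimal infeasible set $C$ with $n\geq d+2$ elements, \citet{dk} proceed
as follows. They choose a cell for each of the $n$ sets $C\setminus\{v\}$, and
use Helly's theorem to find a point common to the convex hulls of these sets.
They place this point on a common face of all $n$ cells. By Carath\'eodory's
theorem, they then represent it with a support small enough to fit into one of
the sets $C\setminus\{v\}$. Finally, the common face must contain this support,
which puts all of $C$ into one cell.

Our proof shares that last step and replaces everything before it. The two sign
classes of an affine dependence are automatically proper subsets of $C$, and the
dependence itself exhibits a common point of their convex hulls. No intersection
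theorem and no reduction of the support is needed. Moreover, only two cells
occur, so their common face comes straight from the definition of a polyhedral
partition.

The following standard construction shows that the bound is attained in every
dimension.

\begin{example}
Let $C$ be the vertex set of a $d$-simplex and let $u$ be an interior point of
it. The $d+1$ simplices with vertex sets $(C\setminus\{v\})\cup\{u\}$, $v\in C$,
form a polyhedral partition. Every proper subset of $C$ is feasible and $C$ is
not, so the rank is $d+1$.
\end{example}

\begin{remark}
The proof of Theorem~\ref{thm:main} uses neither the dimension of the cells nor
any property of their union. It applies to every family of polytopes in $\R^d$
in which any two members intersect in a face of both.
\end{remark}

\section{Conclusions}

The rank bound of Dobrovoczki and Kis follows from one elementary fact: if the
positive part of an affine dependence among vertices is feasible and so is the
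remaining part, then their union is feasible. Hence a minimal infeasible set
carries no affine dependence, and has at most $d+1$ elements.

\appendix
\section{Convergence of piecewise-linear function fitting}\label{app:fit}

Theorem~3 of \citet{dk} concerns the following procedure. Let $f$ be
$L$-Lipschitz on a box $\Omega\subset\R^d$, where $L>0$, and let
$\varepsilon>0$. In each iteration, a correction step supplies a simplicial
partition of $\Omega$ on which the PWL interpolant $\hat f$ of $f$ is
$cL$-Lipschitz, with $c$ independent of the iteration. In each simplex $T$, a
finite sample is chosen so that every point of $T$ is within distance
$r_T=\varepsilon/(2(L+\hat L_T))$ of it, where $\hat L_T$ is the norm of the
gradient of $\hat f$ on $T$. The procedure stops if the error $e=|f-\hat f|$ is
at most $\varepsilon/2$ at all sample points. Otherwise it inserts a sample
point of largest error as a new vertex.

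We make explicit one assumption that the original proof uses tacitly:
\emph{inserted points remain vertices in all later iterations}. Some such
assumption is necessary. For $f(x)=\min\{x,1-x\}$ on $[0,1]$ and
$\varepsilon=1/4$, a correction step that always returns the single cell $[0,1]$
gives $\hat f=0$, and the procedure never stops. The proof below is the packing
argument of \citet{dk}, with the separation of the inserted points read off
directly from $e$.

\begin{proposition}
The procedure stops after finitely many iterations, and then
$|f-\hat f|\leq\varepsilon$ on $\Omega$.
\end{proposition}

\begin{proof}
In each iteration, $e$ is $(1+c)L$-Lipschitz and vanishes at the vertices. If
$p$ is inserted in this iteration and $q$ was inserted earlier, then
\[
  \varepsilon/2<e(p)=e(p)-e(q)\leq(1+c)L\,\lVert p-q\rVert .
\]
The inserted points are therefore uniformly separated, and since $\Omega$ is
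bounded, there are finitely many of them. On each simplex $T$, the function $e$
is $(L+\hat L_T)$-Lipschitz. At termination we thus have
$e\leq\varepsilon/2+(L+\hat L_T)r_T=\varepsilon$ on $T$.
\end{proof}

\end{document}
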